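# A Counting Condition Characterizes the Sensing Graphs That Admit Robust Control of an Open Set of Planar Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fathian, Safaoui, Summers, and Gans showed that barycentric-coordinate-based (BCB) formation control with a symmetric gain still converges when each agent scales its control vector by any positive factor and rotates it by less than $90^\circ$. We determine which sensing graphs permit this robustness, for single-integrator agents and planar shapes prescribed up to similarity.

We first prove a converse. If any static $C^1$ law is locally exponentially convergent under all periodically switched perturbations of this kind, then a robust linear law built from symmetric blocks exists on the same graph.

We then show that an undirected graph on $n$ agents has a symmetric gain for a nonempty open set of formations if and only if $\sum(3|X|-4)\ge 3n-3$ for every cover of its edges by proper vertex subsets $X$ with $|X|\ge 2$. Otherwise no generic formation has one. In particular, universal rigidity is not necessary, and neither is rigidity. The characterization extends to all directed sensing graphs and can be checked in polynomial time.

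Finally, every formation of distinct points can be robustly stabilized with $(3/2+o(1))n$ suitably chosen links, and no generic formation can with fewer than $(3n-5)/2$.

**Index Terms.** Multi-agent systems, formation control, complex Laplacian, robustness, rigidity theory.

## I. Introduction

In BCB control, each agent rotates and scales the vectors to its neighbors and moves along their sum [2], [3]. The method needs no compass and no communication, and it converges globally. Fathian *et al.* [1] chose the gain matrix to be symmetric, by solving a semidefinite program (SDP). Each agent may then move at any positive speed in any direction within $90^\circ$ of its command. Their treatment of saturation, unicycles, cars, and collision avoidance rests on this symmetry.

Two questions follow. Is symmetry needed for this robustness? Which sensing graphs provide it? We answer both.

### A. Related Work and Contributions

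If only nominal convergence is required, the relevant condition for generic formations is that the graph be 2-rooted [2], [3]. For symmetric gains, [1, Remark 1] states that universal rigidity is necessary and sufficient for generic formations, and [5] retains it as an assumption. That criterion comes from affine formation control with *real* weights [4]. For the complex weights of BCB control it is not necessary. We show that the correct count is that of bearing rigidity in *three* dimensions [13], although the formation is planar.

Recent work treats other models. Theran *et al.* [6] study directed distance-based control and give a combinatorial characterization for acyclic orientations. The laws of [7], [8] need only a tree, but neighbors exchange messages.

The closest mathematical results concern real stress matrices. Jackson and Jordán [9] characterized generic global rigidity in the plane. Connelly, Gortler, and Theran [10] proved that such graphs carry positive semidefinite stresses of maximal rank on an open set. Theorem 2 is a Hermitian counterpart of both results, and its proof uses neither.

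Several techniques below have precedents. Lemma 2 uses the classical trace argument for irreducible semigroups [16]. Lemma 3 adapts the factorization method of Al Ahmadieh and Vinzant [14]. Lemma 5 uses Tutte's parametrization of positions by weights [18]. The reduction in Lemma 7 is in the spirit of vertex splitting [11] and of Tanigawa's vertex removal argument [12].

The contributions are as follows.

- For each formation, a robust static $C^1$ law exists exactly when a BCB law with symmetric layers does. For leaderless laws, it exists exactly when the SDP of [1] succeeds (Theorem 1).
- An exact, efficiently testable condition determines whether a graph supports such laws for an open set of formations. It is given for symmetric gains in Theorem 2 and for arbitrary directed sensing in Theorem 3.
- For every generic formation, the least number of links that permits robust control is $(3/2+o(1))n$ (Theorem 4). Rigidity requires at least $2n-3$.

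In Theorem 2, "an open set of formations" cannot be replaced by "almost all formations" (Example 1).

### B. Paper Organization

Section II fixes notation, and Section III derives symmetry from robustness. Sections IV and V treat undirected and directed sensing. Section VI counts links, and Section VII gives examples.

## II. Notation and Assumptions

We identify the plane with $\mathbb C$, write $\iota$ for the imaginary unit, and write $M^*$ for the conjugate transpose. The agents form a set $V$ of size $n\ge3$ and obey $\dot z_i=u_i$.

The sensing digraph $\mathcal D$ has an arc $(i,j)$ if $i$ measures $j$. A *link* is a pair of agents joined by at least one arc, and an undirected edge stands for both arcs. For $X\subseteq V$, we denote by $K(X)$ the complete graph on $X$, by $G[X]$ the induced subgraph, and by $z_X$ the restriction of $z$.

A *formation* is a vector $q\in\mathbb C^V$ with distinct entries. As in [1], the target set is
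$$S=\operatorname{span}_{\mathbb C}\{\mathbf 1,q\}.$$
A nonzero element of $S$ has at most one zero entry. We write $S_X$ for the restriction of $S$ to $X$, and $N_X=\{z:z_X\in S_X\}$.

A formation is *generic* if its $2n$ real coordinates are algebraically independent over $\mathbb Q$. Almost all formations are generic. For a semialgebraic set defined over $\mathbb Q$, it is equivalent to have positive measure, to have an interior point, and to contain a generic point.

A *BCB gain* is a complex matrix $L$ with $LS=0$ whose off-diagonal entries are supported on the arcs of $\mathcal D$. It defines the control $u=-Lz$. The matrix $A$ of [1] is the real form of $-L$.

A *stress* is a Hermitian BCB gain. A *symmetric gain* is a positive semidefinite stress with kernel exactly $S$. The SDP of [1] has a positive optimal value exactly when a symmetric gain exists.

## III. Structure of Robust Control Laws

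### A. Control Strategy

A *perturbation* is a diagonal matrix $P$ whose diagonal entries have positive real part. It scales each control vector by a positive factor and rotates it by less than $90^\circ$.

A *law* for $(\mathcal D,q)$ is a $C^1$ map $u=F(z)$, defined near $q$ and vanishing on $S$, in which $F_i$ depends only on $z_i$ and on the agents that $i$ measures. The law is *robust* if, for every periodic piecewise constant perturbation $P(t)$, there are $c,\gamma>0$ such that the solutions of $\dot z=P(t)F(z)$ starting near $q$ satisfy
$$\operatorname{dist}(z(t),S)\le c\,e^{-\gamma t}\operatorname{dist}(z(0),S).\tag{1}$$
Its *influence graph* has an arc $(i,j)$ when $i\ne j$ and the corresponding $2\times2$ block of $DF(q)$ is nonzero. The law is *leaderless* if this graph is strongly connected.

A BCB gain is *layered* if there is a partition $V=B_0\cup\dots\cup B_s$ with $|B_0|=2$ such that:

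- the rows in $B_0$ are zero;
- for $k\ge1$, the rows in $B_k$ are supported on $B_0\cup\dots\cup B_k$, and their diagonal block $H_k$ is Hermitian positive definite.

**Theorem 1.** *For every digraph $\mathcal D$ and formation $q$, the following are equivalent.*

*(i) A robust law exists.*

*(ii) There is a BCB gain $L$ such that, for every constant perturbation $P$, all solutions of $\dot z=-PLz$ approach $S$.*

*(iii) A layered gain exists.*

*A leaderless robust law exists if and only if a symmetric gain does. Layered and symmetric gains satisfy (1) globally, for every measurable $P(t)$ with values in a compact set of perturbations.*

### B. From Robustness to Symmetry

The proof needs three lemmas. In case (i), put $L=-DF(q)$. This map is real-linear and annihilates $S$. Differentiating the flow at $q$ shows that (1) also holds for $\dot z=-P(t)Lz$.

In both cases (i) and (ii), order the strong components $C_1,C_2,\dots$ of the influence graph so that $L$ is block lower triangular. Denote the diagonal blocks by $L_C$.

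**Lemma 1.** *There is a pair $B_0$ such that, for every component $C$, no nonzero vector of $\ker L_C$ vanishes on $B_0\cap C$. If $|C|\ge2$, no nonzero vector of $\ker L_C$ is supported on a single agent.*

*Proof.* The choice $P=I$ shows that $L$ is invertible on $\mathbb C^V/S$. Hence zero is an eigenvalue of the real-linear map $L$ of algebraic multiplicity four.

Suppose $|C_1|\ge2$. Then $\ker L_{C_1}$ contains $S_{C_1}$, which has real dimension four. So it equals $S_{C_1}$, and all other blocks are invertible. Moreover $|C_1|\ge3$, since otherwise $L_{C_1}=0$. Take any pair $B_0\subset C_1$.

Suppose $C_1=\{a\}$. Then $L_{C_1}=0$, and $\ker L_{C_2}$ contains the complex multiples of $(q-q_a\mathbf 1)_{C_2}$, a vector with no zero entry. This exhausts the multiplicity. Let $B_0$ consist of $a$ and one agent of $C_2$. ∎

**Lemma 2.** *In case (i), each block $M=L_C$ has the form $\Delta Q$, where $\Delta$ multiplies each agent's coordinate by a positive number and $Q$ is real symmetric positive semidefinite.*

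*Proof.* Let $E_i$ be the projection onto agent $i$. Let $\Sigma$ be the semigroup generated by the maps $\exp(-\kappa E_iM)$ with $i\in C$ and $\operatorname{Re}\kappa\ge0$.

By (1), every finite product of maps $\exp(-PL)$ has spectral radius at most one, because it can be repeated periodically. Passing to a diagonal block and taking limits gives the same bound on $\Sigma$.

If $|C|=1$, the bound for $\exp(\pm\iota M)$ forces $\operatorname{tr}(\iota M)=0$, so the real $2\times2$ matrix $M$ is symmetric. The bound for $\exp(-M)$ gives $M\succeq0$. Now let $|C|\ge2$.

The action of $\Sigma$ on $\mathbb C^C/\ker M$ is irreducible. Indeed, an invariant real subspace $Y\supsetneq\ker M$ is invariant under $\kappa E_iM$ for all complex $\kappa$. It therefore contains the coordinate plane of some agent $i$. It then contains the plane of every $j$ with $M_{ji}\ne0$, and by strong connectivity it is the whole space.

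Consequently, the real algebra spanned by $\Sigma$ on this quotient is simple. Its trace form is nondegenerate, since the radical of that form is an ideal not containing the identity. Choose a basis $g_1,\dots,g_r$ of the algebra from $\Sigma$. For $g\in\Sigma$, the spectral bound gives $|\operatorname{tr}(gg_k)|\le2|C|$ for all $k$. Thus $\Sigma$ is bounded on the quotient.

The subgroup generated by the maps $\exp(\theta\iota E_iM)$, $\theta\in\mathbb R$, therefore has compact closure and preserves an inner product. Pull this inner product back to a symmetric $Q\succeq0$ with $\ker Q=\ker M$. Differentiation in $\theta$ gives
$$\langle (Qz)_i,\ \iota (Mz)_i\rangle=0\qquad\text{for all }z.$$

By Lemma 1, $Q_{ii}\succ0$, so the two components $x_1,x_2$ of $(Qz)_i$ are independent linear forms. The components $y_1,y_2$ of $(Mz)_i$ satisfy $x_1y_2=x_2y_1$. Hence $(Mz)_i=c_i(Qz)_i$ for a real constant $c_i$. Strong connectivity gives $c_i\neq0$, and the spectral bound for $\exp(-E_iM)$ gives $c_i>0$. ∎

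**Lemma 3.** *The conclusion of Lemma 2 also holds in case (ii).*

*Proof.* For every perturbation $P$, each eigenvalue of $PM$ is zero or has positive real part. Let $P$ tend to $\pm\iota$ or $1$ times a coordinate projection. This shows that every principal submatrix of $M$ has real nonnegative spectrum. Hence $f(x)=\det(M+\operatorname{diag}x)$ has real coefficients.

If all $\operatorname{Im}x_i>0$, then $P=\iota(\operatorname{diag}x)^{-1}$ is a perturbation. Since $-\iota$ is not an eigenvalue of $PM$, we get $f(x)\ne0$.

By Brändén's theorem [15], a real multiaffine polynomial with no zeros in this product of half-planes satisfies $\partial_if\,\partial_jf-f\,\partial_i\partial_jf\ge0$ at all real points. By the Desnanot–Jacobi identity, this expression equals $g_{ij}g_{ji}$, where $(g_{ij})$ is the adjugate of $M+\operatorname{diag}x$.

Each $g_{ij}$ is multiaffine and nonzero. To see the latter, take a shortest directed path from $i$ to $j$. The product of the variables outside the path has, up to sign, the product of the entries along the path as its coefficient.

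Let $\pi$ be an irreducible factor of $g_{ij}$, and let a bar denote conjugation of coefficients. We claim that $\bar\pi$ divides $g_{ji}$.

- Suppose $\bar\pi$ is not proportional to $\pi$. It divides the real polynomial $g_{ij}g_{ji}$. It cannot divide the multiaffine $g_{ij}$, since it involves the same variables as $\pi$.
- Otherwise take $\pi$ real. It is affine in one of its variables, so its smooth real zeros are Zariski dense in its zero set. Nonnegativity then forces $\pi^2\mid g_{ij}g_{ji}$, whereas $\pi^2\nmid g_{ij}$.

Multiaffine polynomials are square-free. Exchanging $i$ and $j$ therefore gives $g_{ji}=\rho_{ij}\bar g_{ij}$ with $\rho_{ij}>0$.

For real $x$, the inverse $\Gamma=(M+\operatorname{diag}x)^{-1}$ thus satisfies $\Gamma_{ji}=\rho_{ij}\overline{\Gamma_{ij}}$. Differentiating, with $\partial_k\Gamma_{ij}=-\Gamma_{ik}\Gamma_{kj}$, yields $\rho_{ij}=\rho_{ik}\rho_{kj}$. So $\rho_{ij}=c_j/c_i$ for some positive $c_i$.

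With $\Delta=\operatorname{diag}(c_i)$, the matrix $\Gamma\Delta$ is Hermitian, and hence so is $\Delta^{-1}M$. The latter is positive semidefinite because $M$ has nonnegative spectrum. ∎

*Proof of Theorem 1.* Assume (i) or (ii). By Lemmas 2 and 3, a positive scaling of the rows makes every $L_C$ symmetric positive semidefinite. By Lemma 1, its principal block on $C\setminus B_0$ is positive definite.

Replace $L$ by its complex-linear part
$$z\mapsto\tfrac12\big(Lz-\iota L(\iota z)\big).$$
This creates no new arcs, still annihilates $S$, and turns symmetric positive definite blocks into Hermitian positive definite ones. Setting the rows in $B_0$ to zero gives a layered gain whose layers are the nonempty sets $C\setminus B_0$. In the leaderless case there is one component, and the complex-linear part is itself a symmetric gain.

Conversely, let $L$ be layered. The agents in $B_0$ do not move. Subtract from $z$ the element of $S$ that agrees with it on $B_0$, and let $e_k$ be the remainder on $B_k$. For $P(t)$ in a compact set of perturbations, $V_k=e_k^*H_ke_k$ satisfies
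$$\dot V_k\le-c_1V_k+c_2\sum_{l<k}\|e_l\|^2$$
with positive constants $c_1,c_2$. Induction on $k$ gives (1) globally, so (i) and (ii) hold.

For a symmetric gain $\Omega$, the function $z^*\Omega z$ gives (1), as in [1]. Its influence graph is connected, since otherwise its kernel would have dimension at least three. ∎

## IV. Symmetric Gains for Undirected Sensing

### A. Graph Condition

A *cover* of a graph is a family of vertex sets, each of size at least two, such that every edge lies within one of them. It is *proper* if none of the sets is $V$.

**Theorem 2.** *For an undirected graph $G$ on $n\ge3$ vertices, the following are equivalent.*

*(i) $G$ has a symmetric gain for some generic formation.*

*(ii) $G$ has a symmetric gain for a nonempty open set of formations.*

*(iii) Every proper cover $\mathcal X$ of $G$ satisfies*
$$\sum_{X\in\mathcal X}(3|X|-4)\ \ge\ 3n-3.\tag{2}$$

*These conditions can be tested in polynomial time.*

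The proof occupies the rest of this section. Auxiliary graphs may have as few as two vertices.

### B. Lifting to Three Dimensions

Lift the plane to a paraboloid by $p(x)=(\operatorname{Re}x,\operatorname{Im}x,|x|^2)$, and put $p_i=p(q_i)$. No three lifted points are collinear.

A *load* is an element $\ell\in(\mathbb R^3)^V$. Let $W_{ij}$ be the two-dimensional space of loads supported on $\{i,j\}$ with $\ell_i=-\ell_j\perp p_i-p_j$. For an edge set or graph $F$, put $W(F)=\sum_{e\in F}W_e$, and abbreviate $W_X=W(K(X))$. For $|X|\ge2$,
$$W_X=\Big\{\ell\text{ supported on }X:\ \sum\ell_i=0,\ \sum\ell_i\cdot p_i=0\Big\},\qquad\dim W_X=3|X|-4.\tag{3}$$
Indeed, the space in braces has this dimension and contains $W_X$. Equality follows by induction, because joining a new vertex to two old ones raises $\dim W$ by at least three.

**Lemma 4.** *There are real-linear bijections $\mathbb C\to W_{ij}$ such that edge weights $\Omega_{ij}=\overline{\Omega_{ji}}$ extend to a stress if and only if their loads sum to zero.*

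*Proof.* Define
$$\varphi_{ij}(x)=\operatorname{Im}\big(\Omega_{ij}\,\overline{(q_i-x)}\,(q_j-x)\big).$$
This is an affine function of $p(x)$ that vanishes at $p_i$ and $p_j$, and $\varphi_{ji}=-\varphi_{ij}$. Let the load have the gradient of this affine function at $i$ and its negative at $j$. The map from weights to $W_{ij}$ is injective, hence bijective.

Fix $i$ and a set of neighbors $j$. With $\sigma=\sum_j\Omega_{ij}$, $\tau=\sum_j\Omega_{ij}(q_j-q_i)$, and $\xi=x-q_i$, we have
$$\sum_j\varphi_{ij}(x)=|\xi|^2\operatorname{Im}\sigma-\operatorname{Im}(\bar\xi\tau).\tag{4}$$
Now sum over all neighbors. The function vanishes at $p_i$, so its gradient is zero exactly when $\tau=0$ and $\sigma$ is real. These are the conditions for $\Omega_{ii}=-\sigma$ to complete a stress. ∎

Call a graph on $n$ vertices *full* if, at some formation, it has a symmetric gain and $\dim W(G)=3n-4$.

This dimension is the largest possible, so the space of stresses varies continuously near such a formation. Both properties therefore persist on an open set, which contains generic formations. Rank conditions are the same at all generic formations. Hence at *every* generic formation a full graph has $\dim W(G)=3n-4$ and a stress of rank $n-2$, possibly indefinite.

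Complete graphs are full, with the orthogonal projection onto $S^\perp$ as gain. Adding two such gains shows that the union of two cliques sharing at least two vertices is full. Adding edges preserves fullness.

### C. From Maximal Rank to Definiteness

**Lemma 5.** *Partition $V=U\cup B$ with $|U|\ge2$ and $B\ne\emptyset$. Let $\mathcal M$ be the real vector space of $B\times V$ matrices $M$ such that $M\mathbf 1=0$, $M_{BB}$ is Hermitian, and $M_{ij}=0$ for nonadjacent $i\ne j$.*

*Suppose that at some generic $q$, some $M\in\mathcal M$ has $Mq=0$ and $M_{BB}$ invertible. Then for every nonempty open $O\subseteq\mathbb C^U$ there is a nonempty open set of formations with $q_U\in O$ at which some $M\in\mathcal M$ has $Mq=0$ and $M_{BB}\succ0$.*

*Proof.* Each component of $G[B]$ has an edge to $U$, since otherwise its indicator vector would lie in $\ker M_{BB}$. The $B$-rows of the ordinary graph Laplacian therefore belong to the open set $\mathcal M_+=\{M\in\mathcal M:M_{BB}\succ0\}$.

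Consider the rational map
$$\Phi(M,q_U)=\big(q_U,\,-M_{BB}^{-1}M_{BU}\,q_U\big).$$
Its image is semialgebraic over $\mathbb Q$ and contains a generic point, so it has positive measure. By Sard's theorem, $D\Phi$ is onto somewhere, and hence outside a proper algebraic subset. In particular it is onto at a point of $\mathcal M_+\times O$, near which $\Phi$ is an open map. ∎

**Corollary 1.** *If, at a generic formation, $\dim W(G)=3n-4$ and $G$ has a stress of rank $n-2$, then $G$ is full.*

*Proof.* The case $n=2$ is trivial. Otherwise let $U$ be an edge. The stress is nondegenerate on $\mathbb C^B$, which is a complement of $S$, so its $B$-rows satisfy the hypothesis of Lemma 5. We obtain a generic formation and an $M$ with $Mq=0$ and $M_{BB}\succ0$.

The matrix $M^*M_{BB}^{-1}M$ is positive semidefinite with kernel $S$, and its $B$-rows are $M$. Since $U$ is an edge, it is supported on $G$. ∎

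**Lemma 6.** *If $G[X]$ and $G\cup K(X)$ are full, then so is $G$.*

*Proof.* Choose a generic formation at which $G\cup K(X)$ has a symmetric gain $\Omega$. There $W(G[X])=W_X$, so $\dim W(G)=3n-4$.

Replace the loads of $\Omega$ inside $X$ by loads on $G[X]$ with the same sum. This gives a stress $\Omega_1$ of $G$ such that $\Omega-\Omega_1$ is a stress supported on $X$. Hence $\Omega_1$ agrees with $\Omega$ on $N_X$, and it is positive definite on $N_X/S$.

Let $\Psi$ be a stress of $G[X]$ of rank $|X|-2$, extended by zero. Its kernel is $N_X$. On $\mathbb C^V/S$, the leading coefficient of $\det(\Omega_1+t\Psi)$ is the determinant of $\Omega_1$ on $N_X/S$ times that of $\Psi$ on a complement. It is nonzero, so Corollary 1 applies. ∎

### D. Vertex Reduction

A *splitting* is a partition of the edges into nonempty sets $E_1,E_2$ with $W(E_1)\cap W(E_2)=0$ at generic formations. A graph is *inseparable* if it has no splitting and no isolated vertex. In an inseparable graph with at least two edges, at a generic formation, each edge has nonzero weight in some stress.

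A triangle carries the stress $T_{abc}$ given by
$$z^*T_{abc}z=\big|(q_b-q_c)z_a+(q_c-q_a)z_b+(q_a-q_b)z_c\big|^2.\tag{5}$$
All three weights are nonzero. Hence every triangle, and so every clique, lies on one side of any splitting.

**Lemma 7.** *Let $G$ be inseparable. Suppose that the neighbors of a vertex $v$ consist of a nonempty clique $Y$ and one further vertex $a$. Form $G'$ by deleting $v$ and joining $a$ to all of $Y$. Then $G'$ is inseparable, and if $G'$ is full, so is $G$.*

*Proof.* Put $H=G-v$, $X=Y\cup\{v\}$, and $Z=Y\cup\{a\}$.

*Step 1: $G'$ is inseparable.* It has no isolated vertex. Suppose it has a splitting, labeled so that $K(Z)\subseteq E_1$. Then $E_2\subseteq E(H)$.

Let $\ell\in W(E(G)\setminus E_2)\cap W(E_2)$. Write $\ell=\ell'+\ell''$, where $\ell'$ is carried by the edges at $v$ and $\ell''\in W(E_1)$. Then $\ell'_v=0$, so $\ell'\in W_Z\subseteq W(E_1)$ by (3). Thus $\ell=0$, which gives a splitting of $G$, a contradiction.

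*Step 2: a space of dimension at least two.* Define
$$R=\{\ell_a:\ell\in W(H)\cap W_Z\}\subseteq\mathbb R^3,\qquad\alpha=p_v-p_a.$$
The space $R$ does not depend on $q_v$.

At a generic formation, take a stress with nonzero weight on $av$. The sum $\ell$ of its loads on the edges at $v$ lies in $W(H)\cap W_Z$, and $0\ne\ell_a\perp\alpha$. If $R$ were a line, it would be spanned by a vector $f$ that is rational in the coordinates of the other agents. Then $f\cdot(p(q_v)-p_a)=0$ would contradict genericity. Hence $\dim R\ge2$ whenever $q_{V\setminus v}$ is generic.

*Step 3: the dimension of $W(G)$.* At any formation with $R\not\subseteq\alpha^\perp$, we claim that
$$\dim W(G)\ge\dim W(G')+3.\tag{6}$$

Let $\ell\in W_Z$. Subtracting an element of $W(H)\cap W_Z$ makes $\ell_a\perp\alpha$. Subtracting an element of $W_{av}$ then makes $\ell_a=0$. By (3), the remainder lies in $W_X\subseteq W(G)$. Thus $W(G')\subseteq W(G)$. The $v$-components of $W(G)$ fill $\mathbb R^3$, while those of $W(G')$ vanish. This proves (6).

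*Step 4: a suitable gain on $G'$.* Let $G'$ be full. Fix a generic $q_{V\setminus v}$ at which it has a symmetric gain $\Omega'$. We arrange a decomposition
$$\Omega'_{ay}=h_y+w_y\quad(y\in Y),\qquad \tau:=\sum_yw_y(q_y-q_a)\ne0,$$
where $h_y=0$ unless $ay$ is an edge of $H$.

Start with $h=0$, and suppose that $\tau=0$. By Step 2, some $\ell\in W(H)\cap W_Z$ has $\ell_a$ not normal to the paraboloid at $p_a$. After subtracting loads on $K(Y)\subseteq H$, we may assume that $\ell$ is carried by the edges $ay$, with weights $\tilde w_y$.

By (4), $\sum_y\tilde w_y(q_y-q_a)\neq0$, because the affine function $|x-q_a|^2$ of $p(x)$ has normal gradient. These loads, together with loads on $H$ that sum to $-\ell$, form a stress of $G'$. Add a small nonzero multiple of this stress to $\Omega'$, and the same multiple of $\tilde w$ to $w$. The result is a symmetric gain with $\tau\neq0$.

*Step 5: placing $v$.* Put $\sigma=\sum_yw_y$. For $t>0$ with $t\ne\sigma$, set
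$$q_v=q_a+\frac{\tau}{\sigma-t}.$$
Different values of $t$ give linearly independent vectors $\alpha$. Since $\dim R\ge2$, at most one value has $R\subseteq\alpha^\perp$. Choose $t$ that avoids this value and keeps the points distinct. By (6), $\dim W(G)=3n-4$.

Choose a linear functional $\lambda$, supported on $X$, with $\lambda(s)=s_a$ for all $s\in S$. Define
$$\delta(z)=z_a-\lambda(z),\qquad\mu(z)=(\sigma-t)z_v-\sum_yw_yz_y+t\lambda(z).$$
Both functionals vanish on $\mathbf 1$ and on $q-q_a\mathbf 1$. Hence the Hermitian matrix defined by
$$z^*\Omega z=z^*\Omega'z+t|\delta(z)|^2+2\operatorname{Re}\big(\overline{\delta(z)}\,\mu(z)\big)$$
annihilates $S$.

The added terms involve only $X\cup\{a\}$. On the columns $X$, they add to row $a$ the functional
$$\mu-t\lambda=(\sigma-t)z_v-\sum_yw_yz_y.$$
Thus $\Omega_{ay}=h_y$, and $\Omega$ is a stress of $G$.

On $N_X$ we have $\mu=0$, so the form equals $z^*\Omega'z+t|\delta(z)|^2\ge0$. Suppose it vanishes at some $z\in N_X$. Subtract an element of $S$ so that $z_X=0$. Then $z_a=0$, and $z_{V\setminus v}\in S_{V\setminus v}$ vanishes on $Z$. Hence $z=0$.

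So $\Omega$ is positive definite on $N_X/S$. A symmetric gain of the clique $X$, extended by zero, has kernel $N_X$. Adding a large multiple of it to $\Omega$ gives a symmetric gain of $G$. ∎

### E. Decomposition into Bodies

A *body* of $G$ is a maximal vertex set that induces a full graph. Every edge lies in a body. Distinct bodies share at most one vertex, since otherwise two applications of Lemma 6 would make their union full.

**Lemma 8.** *At a generic formation, the spaces $W_X$ of the bodies of any graph are linearly independent. Consequently, every inseparable graph is full.*

*Proof.* The first statement implies the second, because the edges of one body and the remaining edges, if any, form a splitting. We use induction on the number of vertices. The case of two vertices is trivial.

Suppose that $\mathcal F$ is a minimal dependent family of bodies. Let $F$ be the union of the cliques $K(X)$, $X\in\mathcal F$, and let $\nu$ be its number of vertices. The graph $F$ is inseparable. Indeed, a splitting would keep each clique on one side, and minimality would then make $\mathcal F$ independent.

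Let $k$ be the least size of a member. Removing such a member leaves an independent family, so
$$\sum_{X\in\mathcal F}(3|X|-4)\le(3\nu-4)+(3k-4).\tag{7}$$
Distribute the left side by letting each $X$ give $3-4/|X|$ to each of its vertices. Suppose that every vertex lies in at least three members, or in two members of size at least three.

- If $k=2$, every vertex receives at least $3$, whereas (7) bounds the total by $3\nu-2$.
- If $k\ge3$, every vertex receives at least $6-8/k$. Then (7) gives $\nu(3k-8)/k\le3k-8$, so $\nu\le k$. This is impossible because $\mathcal F$ has at least two members.

Hence some vertex $v$ lies in exactly one member, or in exactly two of which one is a pair. Its degree is at least two, since an edge at a vertex of degree one carries no stress. In either case $v$ satisfies the hypothesis of Lemma 7.

The reduced graph $F'$ is inseparable and has fewer vertices than $G$, so it is full by induction. Hence $F$ is full. Repeated use of Lemma 6 shows that $G[V(F)]$ is full, which contradicts the maximality of bodies. ∎

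*Proof of Theorem 2.* We first make an observation. If a proper cover $\mathcal X$ has independent spaces $W_X$ at some formation, then every stress at that formation has rank less than $n-2$.

Indeed, by Lemma 4 the stress is a sum of stresses supported on the members, so its rank is at most $\sum(|X|-2)$. This is less than $n-2$ if $|\mathcal X|\le1$. If $|\mathcal X|\ge2$, then
$$3\sum(|X|-2)=\sum(3|X|-4)-2|\mathcal X|\le3n-8.$$

If $G$ is not full, then by Lemma 8 its bodies form such a cover at every generic formation, and $\sum(3|X|-4)\le3n-4$. So (i), (ii), and (iii) all fail.

If $G$ is full, then (i) and (ii) hold. Suppose a proper cover violated (2). At a generic formation its spaces $W_X$ span $W(G)$, which has dimension $3n-4$, so they are independent. This contradicts the observation, and (iii) holds. Thus each of the three conditions is equivalent to fullness.

For the algorithm, Lemma 8 shows that the generic dimension of $W(F)$ is the minimum of $\sum(3|X|-4)$ over all covers of $F$. This is the rank of $F$, with every edge doubled, in the $(3,4)$-sparsity matroid. That matroid's independent sets are those with at most $3|X|-4$ edges inside each $X$ with $|X|\ge2$. Its rank is computable in polynomial time [17], and its components can then be found from the fundamental circuits of a basis.

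A full graph has no splitting, since the bodies of the two sides would contradict the observation. The edge sets of the bodies therefore form the finest partition of $E(G)$ on which the rank is additive. They are obtained by merging the matroid components that contain the two copies of an edge. ∎

## V. Robust Control for Directed Sensing

Let $\mathcal D$ be any digraph, and let $U\subseteq V$ have at least two agents. Define an undirected graph $G_U$ on $V$ with the following edges:

- all pairs inside $U$;
- each pair $i\notin U$, $j\in U$ in which $i$ measures $j$;
- each pair outside $U$ whose agents measure each other.

Let $U^+$ be the unique body of $G_U$ that contains the clique $U$.

**Theorem 3.** *For a digraph $\mathcal D$ on $n\ge3$ agents, the following are equivalent.*

*(i) A robust law exists for some generic formation.*

*(ii) A robust law exists for each formation in some nonempty open set.*

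*(iii) For some pair $U_0$, the sequence $U_k=U_{k-1}^+$ reaches $V$.*

*These conditions can be tested in polynomial time.*

*Proof.* Clearly (ii) implies (i).

Assume (iii), stop the sequence when it reaches $V$, and put $B_k=U_k\setminus U_{k-1}$. The graph $G_{U_{k-1}}[U_k]$ is full, so it has a symmetric gain at a generic formation. The $B_k$-rows of that gain satisfy the hypothesis of Lemma 5.

Start with $O_0=\mathbb C^{U_0}$ and apply Lemma 5 successively. This gives nonempty open sets $O_k\subseteq\mathbb C^{U_k}$, each projecting into $O_{k-1}$, on which the rows of layer $k$ can be chosen with a positive definite diagonal block. These rows use only arcs of $\mathcal D$. On the last open set they form a layered gain, and Theorem 1 gives (ii).

Assume (i). Theorem 1 gives a layered gain at a generic formation. Put $V_k=B_0\cup\dots\cup B_k$, and let $M$ consist of the $B_k$-rows, restricted to the columns $V_k$. The sum of $M^*H_k^{-1}M$ and a symmetric gain of $K(V_{k-1})$ is a symmetric gain of $G_{V_{k-1}}[V_k]$. By the proof of Theorem 2, this graph is full.

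Take $U_0=B_0$, and suppose that $V_{k-1}\subseteq U_{k-1}$. Enlarging $U$ only adds edges to $G_U$, so $V_k$ induces a full subgraph of $G_{U_{k-1}}$. It shares at least two vertices with $U_{k-1}$, and hence lies in the body $U_k$. By induction, (iii) holds.

The test requires $O(n^3)$ computations of bodies. ∎

## VI. Number of Sensing Links

We now fix the formation and choose the graph.

**Theorem 4.** *For a generic formation, every robust law needs at least $(3n-5)/2$ links, and every leaderless robust law needs at least $(3n-3)/2$. Conversely, for each $\varepsilon>0$ there is a constant $c_\varepsilon$ such that every formation of $n$ distinct points has a symmetric gain with at most $(3/2+\varepsilon)n+c_\varepsilon$ links.*

*Proof.* Applying (2) to the cover by single edges shows that a full graph on $n\ge3$ vertices has at least $(3n-3)/2$ edges. With Theorems 1 and 2, this proves the leaderless bound.

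For a general robust law, take a layered gain. Let $G$ consist of all links together with the edge $B_0$. By the proof of Theorem 3, each $G[V_k]\cup K(V_{k-1})$ is full. Lemma 6 and induction show that $G$ is full, which proves the first bound.

For the construction, note that the $(a,b)$ entry of (5) is $-\overline{(q_c-q_b)}(q_c-q_a)$. This is an affine function of $p_c$ that vanishes on the line through $p_a$ and $p_b$. It gives a cancellation rule: if a convex combination $\sum_c\beta_cp_c$ lies on that line, then $\sum_c\beta_cT_{abc}$ has zero $(a,b)$ entry.

Fix $k\ge2$ and order the agents. Color each increasing quadruple by the orientation of its lifted points, which is positive, negative, or zero. By Ramsey's theorem, all but at most $r_k$ agents can be divided into monochromatic groups of size $2k+1$, where $r_k$ depends only on $k$. We show that each group has a symmetric gain with at most $3k$ edges.

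*Nonzero color.* Label the group $1-k,\dots,k+1$ in order. Use the triangles
$$(0,j,j+1)\quad(1\le j\le k),\qquad(0,j,1-j)\quad(2\le j\le k).$$
Any positive combination of their stresses has the restriction of $S$ as its kernel, because the vertices can be added one at a time, each in a triangle with two earlier ones.

For $2\le j\le k$, the edge $\{0,j\}$ lies in exactly three of the triangles. Their vertices are
$$1-j<0<j-1<j<j+1.$$
By Cramer's rule, the affine dependence among these five lifted points has alternating signs. So the segment $p_0p_j$ meets the interior of the triangle formed by the other three points.

The cancellation rule now lets us choose positive weights, successively in $j$, that remove all these edges. Of the original $4k-1$ edges, at most $3k$ remain.

*Zero color.* The lifted points are coplanar and in convex position. Label them $0,\dots,2k$ cyclically, and use the triangles $(0,j,j+1)$ for $1\le j<2k$. Each diagonal $p_0p_j$ crosses $p_{j-1}p_{j+1}$. Successive positive weights cancel all diagonals and leave a cycle.

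Finally, fix two agents $a,b$, taken from the first group if there is one. Add $T_{abx}$ for two agents $x$ of each other group, and for each remaining agent $x$. The total is positive semidefinite with kernel $S$. It has at most
$$\frac{3k+4}{2k+1}\,n+2r_k+1$$
edges. Taking $k$ large proves the claim. ∎

## VII. Examples and Special Graphs

**Example 1 (A flexible graph).** Let $K_{2,3}$ have parts $\{a,b\}$ and $\{c,d,e\}$. The row of a stress at a vertex of degree two is a real multiple of the corresponding row of (5). Hence every stress is a real combination of $T_{abc}$, $T_{abd}$, and $T_{abe}$ with zero $(a,b)$ entry. It is a symmetric gain exactly when all three coefficients are positive.

For generic points, such a combination exists exactly when the segment $p_ap_b$ crosses the triangle $p_cp_dp_e$. The five lifted points are in convex position and have a unique Radon partition, so exactly one of the ten choices of $\{a,b\}$ works.

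The graph has $6<2n-3$ edges and is not rigid. It is therefore a generic counterexample to the necessity of universal rigidity. It also shows that feasibility can differ between two generic formations on the same graph.

**Example 2 (The hexagon experiment).** One experiment in [1] forms a hexagon with a cycle as the sensing graph. By Lemma 4, a nonzero stress on a cycle corresponds to a single nonzero vector orthogonal to all lifted edges. It exists only if the agents lie on one circle or line. The regular hexagon has a symmetric gain by the construction in Section VI, but moving one vertex off the circle leaves no nonzero stress.

Cycles are 2-rooted. By Theorem 4, for $n\ge6$ they nevertheless admit no robust law at any generic formation.

**Corollary 2.** *Every graph on $n\ge3$ vertices that is generically rigid in the plane, or is 4-connected, satisfies (2). Some 3-connected graphs do not.*

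*Proof.* In a rigid graph, the edges inside $X$ contribute at most $2|X|-3$ to the rank of the rigidity matrix. So every proper cover has $\sum(2|X|-3)\ge2n-3$ and at least two members. Then $\sum(3|X|-4)\ge3n-7/2$, and (2) follows by integrality.

Let $G$ be 4-connected and not full. For each body $X$, let $X^\circ$ be the set of its vertices that lie in another body. Either $X^\circ=X$, or $X^\circ$ is a separator and $|X^\circ|\ge4$.

Let each body give $3-4/|X^\circ|$ to each vertex of $X^\circ$. A pair gives $1$, a triangle gives $5/3$, and any other body gives at least $2$. Every shared vertex lies in at least two bodies and has degree at least four, so it receives at least $3$. Each unshared vertex contributes a further $3$ to $\sum(3|X|-4)$. This sum is thus at least $3n$, contradicting Lemma 8.

The truncated tetrahedron is 3-connected. Its four triangles and six remaining edges form a cover with sum $32=3\cdot12-4$. ∎

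## VIII. Concluding Remarks and Future Work

For static laws, robustness to all positive scalings and all rotations below $90^\circ$ forces the linearization to be symmetric on each strong component, up to positive row factors. The graphs that permit this on an open set of formations are described by a three-dimensional count. A generic formation needs asymptotically $3n/2$ links.

The necessity results use the whole open half-plane of perturbations and a target set with free scale. They do not cover smaller margins or controllers with memory. Two further questions remain open: which graphs have a symmetric gain for *almost every* formation, and whether the error term in Theorem 4 can be made constant.
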